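# A tight logarithmic gap for polynomial-size linear formulations of the quadratic assignment problem on grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the quadratic assignment problem (QAP) with nonnegative flows and Manhattan distances on a rectangular grid of $n$ nodes. We study linear formulations whose constraints may depend on the grid but not on the flows. We prove that every such formulation with at most $n^r$ inequalities, $r\ge2$, has worst-case integrality gap $\Omega(\max\{\log n/r^2,\sqrt{\log n/\log r}\})$. No symmetry or complexity assumption is made. The formulation with $O(n^2)$ distance variables, triangular inequalities and star inequalities has gap $O(\log n)$. Hence no formulation of polynomial size improves on its gap by more than a constant factor. A constant gap requires $2^{n^{\Omega(1)}}$ inequalities. The lower bound covers the linear arrangement problem, where it separates polynomial-size linear formulations from semidefinite ones. It also holds, for infinitely many $n$, for minimum bisection and uniform sparsest cut.

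**Keywords** quadratic assignment problem, distance variables, extended formulations, integrality gap, cutting planes.

## 1 Introduction

In the quadratic assignment problem of Koopmans and Beckmann [24], $n$ entities must be placed on $n$ locations, one on each. Entities $i$ and $j$ exchange a flow $f_{ij}\ge0$, and $d$ is the matrix of distances between locations. The problem is to compute

$$\mathrm{OPT}(f)=\min_\pi\ \mathrm{cost}_f(\pi),\qquad \mathrm{cost}_f(\pi)=\sum_{i<j}f_{ij}\,d_{\pi(i)\pi(j)},$$

where $\pi$ ranges over the bijections. We take the locations to be the nodes of an $a\times b$ grid, with $a\ge b\ge1$ and $n=ab\ge2$, and $d$ to be the Manhattan distance. Many standard test instances have this form. The case $b=1$ is the linear arrangement problem.

Exact methods need lower bounds, and linear programming provides them in two ways. The reformulation linearization technique (RLT) introduces variables for products of assignment variables [1] [2]. Its level $t$ has size $n^{O(t)}$. The other approach keeps the model small and looks for good cuts. Caprara, Letchford, and Salazar-González [8] followed it for linear arrangement, with one variable $D_{ij}$ for the distance between entities $i$ and $j$. Gueye and Michelon [22] extended these variables to the QAP. On grids, they added triangular inequalities, rank inequalities, and eigenvector cuts derived from a condition of Mittelmann and Peng [28]. In their experiments, this model with $O(n^2)$ variables competes with much larger ones. This raises the question of how much a larger linear model can gain.

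Upper bounds on the gap come from the spreading metrics of Even, Naor, Rao, and Schieber [14]. Distance variables with triangular and star inequalities have gap $O(\log n)$ on paths (Rao and Richa [31]) and on square grids (Rotter and Vygen [32]; see also [23]). On paths, a semidefinite constraint lowers the gap to $O(\sqrt{\log n}\log\log n)$ [10] [17], and a recent algorithm achieves ratio $O(\sqrt{\log n})$ [36]. Thus NP-hardness cannot be expected to explain a logarithmic barrier for linear programs.

Lower bounds are of two kinds. The first concerns a given hierarchy. Charikar, Makarychev, and Makarychev [11] obtained polylogarithmic gaps for the Sherali–Adams relaxations of cut problems. The second concerns all formulations of a given size, and starts with Yannakakis [35]. Chan, Lee, Raghavendra, and Steurer [9] and Kothari, Meka, and Raghavendra [25] transferred Sherali–Adams gaps for constraint satisfaction to arbitrary linear formulations. Brown-Cohen and Raghavendra [7] treated random instances, and Braun, Pokutta, and Roy [5] treated cut problems with nonuniform demands. Further exponential size bounds appear in [37]. For uniform sparsest cut, NP-hardness of every constant ratio was announced recently [30].

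The transfer theorems of [9] [25] hide a hard instance in a polynomially small fraction of the variables. This does not suit layout problems, because a few active entities can simply be packed into a corner of the grid. We know of no earlier superconstant gap valid for all polynomial-size linear formulations of the grid QAP or of linear arrangement.

We prove that every formulation with flow-independent constraints and at most $n^r$ inequalities, $r\ge2$, has gap at least

$$c\,\max\left\{\frac{\log n}{r^2},\ \sqrt{\frac{\log n}{\log r}}\right\},\tag{1}$$

where $c>0$ is an absolute constant. This holds on every rectangular grid. The best gap attainable in polynomial size is therefore $\Theta(\log n)$, and distance variables attain it. The main step is a transfer theorem in which the hard instance occupies all the variables and is hidden only by relabeling them.

Section 2 defines the model and gives the upper bound. Section 3 proves the transfer theorem, and Section 4 constructs the fractional solutions to which it applies. Section 5 proves (1). Section 6 draws the consequences for eigenvector cuts. Logarithms are natural unless a base is shown.

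## 2 A linear formulation with logarithmic gap

We use the general model of [6] [9]. For a fixed grid, a *linear formulation of size $N$* consists of

- a polyhedron $Q$ defined by $N$ inequalities, with any number of variables and equations,
- a point $p^\pi\in Q$ for every assignment $\pi$,
- for every flow matrix $f$, an affine function $\ell_f$ with $\ell_f(p^\pi)=\mathrm{cost}_f(\pi)$ for all $\pi$.

Its *gap* is the least $\alpha\ge1$ such that $\inf_Q\ell_f\ge\mathrm{OPT}(f)/\alpha$ for all $f\ge0$, and is infinite if there is no such $\alpha$.

**Remark 1** The definition includes every level of RLT and the relaxation of the model $(MIP^{++})$ of [22]. It also bounds the strength of any cutting plane algorithm that draws valid cuts from a pool fixed in advance, if the pool is counted in $N$. It excludes constraints computed from $f$. Some such exclusion is needed, since otherwise the single inequality $\sum f_{ij}D_{ij}\ge\mathrm{OPT}(f)$ would be exact.

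Let $\Sigma(s)$ be the smallest sum of the distances from one location to $s$ other locations. With symmetric variables $D_{ij}$, consider

$$\begin{aligned}(SP):\quad \min\ &\sum_{i<j}f_{ij}D_{ij}\\
\text{such that }\ &D_{ij}\le D_{ih}+D_{hj}&&\text{for all distinct }i,j,h,\\
&\sum_{j\in S}D_{ij}\ge\Sigma(|S|)&&\text{for all }i\text{ and all }S\not\ni i.\end{aligned}$$

The constraints of the second family are the star inequalities. For fixed $i$ and $s=|S|$, they bound the sum of the $s$ smallest entries of row $i$. By duality, they hold if and only if there are numbers $t$ and $w_j\ge0$ with $w_j\ge t-D_{ij}$ and $st-\sum_{j\neq i}w_j\ge\Sigma(s)$. So $(SP)$ can be written with $O(n^3)$ inequalities.

**Theorem 1** *On every rectangular grid, $(SP)$ has gap $O(\log n)$.*

This is known for paths and squares [31] [32]. Appendix A adapts the argument of [32] to all rectangles.

## 3 Polyhedral analysis of relabeled instances

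A function of two arguments has an *$M$-term factorization* if it is a sum of $M$ products $\lambda\rho$, where $\lambda\ge0$ depends only on the first argument and $\rho\ge0$ only on the second. We start with the easy direction of the theorem of Yannakakis [35].

**Lemma 1** *If a formulation of size $N$ satisfies $\inf_Q\ell_f\ge t$ for all $f$ in some family, then $(f,\pi)\mapsto\mathrm{cost}_f(\pi)-t$ has an $(N+1)$-term factorization on that family.*

**Proof.** By Farkas' lemma, $\ell_f-t$ agrees on $Q$ with a nonnegative combination of the $N$ slacks and the constant $1$. Evaluate this identity at $p^\pi$. □

Let $V=\{1,\dots,m\}$, and let $\Omega=\{-1,1\}^k$, a group of order $q=2^k$ under coordinatewise multiplication. Write $z\in\Omega^V$ as $(z_u^j)$, with $u\in V$ and $1\le j\le k$. A *character* $\chi$ is a product of some of the $z_u^j$. Its *support* is the set of indices $u$ that occur, and $|\chi|$ is the size of the support. The characters form an orthonormal basis for the uniform measure.

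A linear functional $\tilde E$ on the functions $\Omega^V\to\mathbb R$ is an *$R$-local solution* if

- $\tilde E1=1$, and $\tilde E\chi=0$ when $|\chi|>R$,
- $\tilde Eh\ge0$ for every $h\ge0$ that depends on at most $R$ of the $z_u$.

This amounts to a consistent family of distributions on the sets of at most $R$ variables, that is, a Sherali–Adams solution. In particular, $|\tilde E\chi|\le1$ for all $\chi$.

The solution is *$\Delta$-sparse* if there is a *dependency graph* on $V$, of maximum degree at most $\Delta$, such that $\tilde E\chi=0$ whenever some vertex of the support of $\chi$ has no neighbor in that support.

For a permutation $\sigma$ of $V$ and $\tau,y\in\Omega^V$, define $z(\sigma,\tau;y)\in\Omega^V$ by

$$z_u=\tau_u\,y_{\sigma(u)}.\tag{2}$$

In Section 5, the pair $(\sigma,\tau)$ will specify the flows, and $y$ will specify an assignment.

For a nonempty set $B$ in a power of $\Omega$, let $\widehat B(\chi)$ be the average of $\chi$ over $B$. We need a standard estimate.

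**Lemma 2** *If $B$ has density $\beta$ and $p>2$, then $\sum_{|\chi|=j}\widehat B(\chi)^2\le(qp)^j\beta^{-2/p}$.*

**Proof.** Let $h=\sum_{|\chi|=j}\widehat B(\chi)\chi$. Hypercontractivity on a product of uniform $q$-point spaces gives $\|h\|_p\le(qp)^{j/2}\|h\|_2$ [29, Chapter 10]. The average of $h$ over $B$ equals $\|h\|_2^2$, and by Hölder's inequality it is at most $\beta^{-1/p}\|h\|_p$. The two bounds give the claim. □

We can now state the transfer theorem.

**Theorem 2** *Let $m$ exceed an absolute constant, and let $q,R,\Delta$ be positive integers not exceeding $m^{1/100}$. Let $\tilde E$ be a $\Delta$-sparse $R$-local solution, and let $F:\Omega^V\to[0,1]$. If $((\sigma,\tau),y)\mapsto F(z(\sigma,\tau;y))$ has an $M$-term factorization, then*

$$\tilde EF\ge-M\,m^{-R/25}.$$

The proof uses the density-restoring partitions of [20] [21] [25] and a Fourier estimate modeled on the analysis of hidden matching [19]. These tools have also been combined for streaming lower bounds [16]. Here, sparsity is what makes the estimate work without unused variables.

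**Proof.** Let $\mu=\sum_\chi(\tilde E\chi)\chi$. At most $(mq)^R$ terms are nonzero, so $|\mu|\le(mq)^R\le m^{2R}$. Choose $\sigma,\tau,y$ uniformly and independently. Then $z$ is uniform, and $\mathbb E[F(z)\mu(z)]=\tilde EF$.

Since $F\le1$, each nonzero term of the factorization can be rescaled so that both factors take values in $[0,1]$. Such a factor is an average of indicator functions. It therefore suffices to prove that

$$\Phi(A,B):=\mathbb E\big[1_A(\sigma,\tau)\,1_B(y)\,\mu(z)\big]\ge-m^{-R/25}\tag{3}$$

for all sets $A$ and $B$. Put

$$\delta=m^{-3R},\qquad p=\log(1/\delta),\qquad K=e\,m^{1/10}.$$

*Step 1: partition of $A\times B$.* Write $\xi_u=(\sigma(u),\tau_u)$. Since $m(m-1)\cdots(m-i+1)\ge(m/e)^i$, prescribing $i$ of the $\xi_u$ defines a set of density at most $(e/(mq))^i$.

As long as the remaining part $A^*$ of $A$ has density greater than $\delta$, choose a largest set $I\subseteq V$ for which some value $x$ satisfies

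$$\Pr_{A^*}(\xi_I=x)\ge(K/(mq))^{|I|}.$$

The empty set always qualifies. Remove the piece $A'=A^*\cap\{\xi_I=x\}$. The pieces have three properties.

(a) The density of $A^*$ is at most $(e/K)^{|I|}=m^{-|I|/10}$. Hence $|I|<30R$. Moreover, the pieces with $|I|=i$ have total density at most $m^{-i/10}$, since they all lie in the set $A^*$ from which the first of them was taken.

(b) The relative density of $A'$ in $\{\xi_I=x\}$ is at least $\delta(K/e)^{|I|}\ge\delta$.

(c) For $S\subseteq V\setminus I$, any given value of $\sigma$ on $S$ has probability at most $(K/m)^{|S|}$ in $A'$. This follows from the maximality of $I$, after summing over the $q^{|S|}$ values of $\tau_S$.

For each piece $A'$, the set $\sigma(I)$ is fixed. Split $B$ into parts $B'$ according to the value of $y_{\sigma(I)}$, and regard each part as a subset of $\Omega^{V\setminus\sigma(I)}$. Discard the products $A'\times B'$ in which $B'$ has density less than $\delta$ in that space. Also discard $A^*\times B$ for the final remainder $A^*$. The discarded set has measure at most $2\delta$, so it contributes at least $-2m^{-R}$ to $\Phi(A,B)$.

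*Step 2: expansion on one product.* On a retained product $A'\times B'$, of measure $P$, the vector $z_I$ has a constant value $\zeta$. For characters $\chi$ supported outside $I$, put

$$w(\chi)=q^{|I|}\,\tilde E\big[1_{\{z_I=\zeta\}}\chi\big],\qquad \gamma(\chi)=\mathbb E_{A'\times B'}\,\chi(z).$$

We have $q^{|I|}1_{\{z_I=\zeta\}}=\sum_\psi\psi(\zeta)\psi$, where $\psi$ ranges over the characters supported in $I$. It follows that

$$\Phi(A',B')=P\sum_\chi w(\chi)\gamma(\chi),\qquad |w(\chi)|\le q^{|I|}.\tag{4}$$

Call $S\subseteq V\setminus I$ *clustered* if $|S|\le R$ and every vertex of $S$ has a neighbor in $S\cup I$ in the dependency graph. The same expansion shows that $w(\chi)=0$ unless the support of $\chi$ is clustered. Applying $\tilde E$ to $1_{\{z_I=\zeta\}}(1\pm\chi)$ gives

$$|w(\chi)|\le w(1)\qquad\text{if }|I|+|\chi|\le R.\tag{5}$$

*Step 3: the clustered characters.* For $1\le j\le R$, let $\mathcal C_j$ be the set of characters whose support is clustered and has size $j$. We claim that

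$$T_j:=\sum_{\chi\in\mathcal C_j}|\gamma(\chi)|\le m^{-j/10}.\tag{6}$$

We first count the clustered sets $S$ of size $j$. In the dependency graph induced on $S\cup I$, each component that avoids $I$ has at least two vertices. Thus $S$ can be listed so that all but at most $j/2$ of its vertices are adjacent to $I$ or to an earlier vertex. There are at most $2^j$ choices for the exceptional positions, $m$ choices for each exceptional vertex, and $31R\Delta$ choices for each other vertex. So there are at most $(62R\Delta\sqrt m)^j$ such sets.

Let $A'_\sigma\subseteq\Omega^{V\setminus I}$ be the section of $A'$ at $\sigma$, and let $\beta_\sigma$ be its density. Let $\chi^\sigma$ be the character $y\mapsto\chi(y\circ\sigma)$. With $\sigma$ distributed as in $A'$, we have

$$\gamma(\chi)=\mathbb E_\sigma\big[\widehat{A'_\sigma}(\chi)\,\widehat{B'}(\chi^\sigma)\big].$$

The Cauchy–Schwarz inequality gives

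$$T_j^2\le\Big(\mathbb E_\sigma\sum_{\chi\in\mathcal C_j}\widehat{A'_\sigma}(\chi)^2\Big)\Big(\mathbb E_\sigma\sum_{\chi\in\mathcal C_j}\widehat{B'}(\chi^\sigma)^2\Big).$$

The probability of $\sigma$ is proportional to $\beta_\sigma$, so (b) implies $\mathbb E_\sigma[1/\beta_\sigma]\le1/\delta$. By Lemma 2 and Jensen's inequality, the first factor is at most $(qp)^j\delta^{-2/p}=e^2(qp)^j$.

For the second factor, fix a clustered set $S$ of size $j$. As $\chi$ runs through the characters with support $S$, $\chi^\sigma$ runs through those with support $\sigma(S)$. By (c), $\sigma(S)$ equals any given set with probability at most $j!\,(K/m)^j\le(RK/m)^j$. By Lemma 2 for $B'$, the set $S$ thus contributes at most $(RK/m)^je^2(qp)^j$. Altogether,

$$T_j^2\le e^4\left(\frac{62R^2\Delta Kq^2p^2}{\sqrt m}\right)^j.$$

Since $p=3R\log m$ and $R^4\Delta q^2\le m^{0.07}$, the fraction is $O(m^{-0.33}\log^2m)$. This proves (6) for large $m$.

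*Step 4: summation.* Note that $\gamma(1)=1$ and $\sum_{j\ge1}m^{-j/10}\le1$. Suppose that $|I|\le R/2$. By (5) and (6), the terms of (4) with $|\chi|\le R/2$, including $\chi=1$, have a nonnegative sum. Therefore

$$\Phi(A',B')\ge-Pq^{R/2}\sum_{j>R/2}m^{-j/10}\ge-2P\,m^{-0.045R}.$$

The measures $P$ of these products add up to at most $1$.

If $|I|>R/2$, then (4) and (6) give $\Phi(A',B')\ge-2Pq^{|I|}$. By (a), all such products together contribute at least

$$-2\sum_{i>R/2}q^im^{-i/10}\ge-4m^{-0.045R}.$$

Adding the discarded part, we obtain $\Phi(A,B)\ge-8m^{-0.045R}$. This implies (3) for large $m$. □

## 4 Local solutions on graphs of large girth

In this section, $k=1$. Let $G$ be a graph on $V$ with a sign $g_{uv}\in\{-1,1\}$ on each edge. Write $z^S=\prod_{u\in S}z_u$, and write $g(J)$ for the product of the signs in an edge set $J$.

A local solution has *range $L$* if $\tilde Ez^S=0$ whenever some vertex of $S$ has no other vertex of $S$ within distance $L$ in $G$. It has *error $\varepsilon$* if $\tilde E1_{\{z_uz_v\ne g_{uv}\}}\le\varepsilon$ for every edge $uv$. Let $R\ge2$ and $L\ge1$ be integers.

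### 4.1 Solutions for small $R$

The tight bound needs an error of order $1/L$. We obtain it from a truncated power, the basic example of a multiply monotone function [34].

**Lemma 3** *If the girth of $G$ exceeds $RL$, there is an $R$-local solution with range $L$ and error $R/L$.*

**Proof.** Let $\varphi(x)=\max\{1-x/L,0\}^{2R}$. An *$S$-join* is an edge set whose vertices of odd degree are exactly those of $S$. Call it *short* if it has at most $L$ edges. There is at most one short $S$-join, because the symmetric difference of two distinct ones would contain a cycle of length at most $2L$. For $|S|\le R$, define

$$\tilde Ez^S=\begin{cases}g(J)\,\varphi(|J|)&\text{if there is a short $S$-join }J,\\0&\text{otherwise.}\end{cases}$$

A short join is a forest, so it splits into edge-disjoint paths that pair the vertices of $S$. Hence the range is $L$. The error is $(1-\varphi(1))/2\le R/L$. It remains to show that, for each $I$ with $|I|\le R$, the numbers $\tilde Ez^S$ with $S\subseteq I$ are the moments of a distribution.

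Link two vertices of $I$ if their distance is at most $L$, and take a spanning forest of these links. Let $H$ consist of $I$ and a shortest path for each chosen link. It has at most $(R-1)L$ edges, so it is a forest. Let $P$ be any path of length at most $L$ with both ends in $I$. Then $H\cup P$ has at most $RL$ edges and is also a forest. The ends of $P$ are connected in $H$, so $P\subseteq H$. Thus $H$ contains every short $S$-join with $S\subseteq I$.

All leaves of $H$ belong to $I$. Cutting $H$ at the vertices of $I$ and at those of degree at least three therefore gives fewer than $2R$ paths, which we call *segments*. Every $S$-join in $H$ with $S\subseteq I$ is a union of segments. For a set $O$ of segments, let $\|O\|$ be its total length, and put

$$\Pr(O)=\sum_{O'\supseteq O}(-1)^{|O'\setminus O|}\varphi(\|O'\|).$$

This number is obtained by applying fewer than $2R$ operators of the form $h(x)\mapsto h(x)-h(x+t)$, with $t>0$, to $\varphi$, and evaluating at $\|O\|$. For $s\ge2$,

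$$(L-x)_+^s-(L-x-t)_+^s=s\int_0^t(L-x-u)_+^{s-1}\,du.$$

Repeated use of this identity shows that $\Pr(O)\ge0$. Möbius inversion gives $\sum_{O\supseteq J}\Pr(O)=\varphi(\|J\|)$ for every set $J$ of segments. In particular, the total mass is $1$.

Draw $O$ from this distribution. Then draw $z$ uniformly among the sign vectors on $H$ that satisfy $z_uz_v=g_{uv}$ on all edges of $O$. Given $O$, the mean of $z^S$ is $g(J)$ if $O$ contains an $S$-join $J$. Otherwise some component meets $S$ in an odd number of vertices, and the mean is zero. The forest $H$ contains at most one $S$-join, and $\varphi$ vanishes beyond $L$. Hence $\mathbb Ez^S=\tilde Ez^S$ for all $S\subseteq I$. □

### 4.2 Solutions for large $R$

The next construction is the local Gaussian rounding of [11]. We verify positivity with the generating function of nonbacktracking walks that underlies the Ihara–Bass formula [3].

**Lemma 4** *If the girth of $G$ exceeds $2L$, there is an $R$-local solution with range $L$ and error $2\sqrt{\log(R^2L)/L}$.*

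**Proof.** Put $\nu=R^2L$, $\eta=4\log\nu/L$, and $\theta=e^{-\eta}$. Two vertices are joined by at most one nonbacktracking walk $P$ of length at most $L$. Let $\Gamma_{uv}=g(P)\theta^{|P|}$ if there is one, and $\Gamma_{uv}=0$ otherwise. In particular, $\Gamma_{uu}=1$. We claim that $\Gamma+\eta\,\mathrm{Id}$ is positive semidefinite on each set $I$ with $|I|\le R$.

Let $H$ consist of $I$ and all paths of length at most $L$ between its vertices. It has at most $\nu$ vertices. Let $A$ be its signed adjacency matrix and $Z$ its diagonal degree matrix. Let $W_t$ count its nonbacktracking walks of length $t$, with signs. Then $W_0=\mathrm{Id}$, $W_1=A$, $W_1A=W_2+Z$, and $W_tA=W_{t+1}+W_{t-1}(Z-\mathrm{Id})$ for $t\ge2$. Hence

$$\Big(\sum_{t\ge0}x^tW_t\Big)\big(\mathrm{Id}-xA+x^2(Z-\mathrm{Id})\big)=(1-x^2)\,\mathrm{Id}.\tag{7}$$

A nonbacktracking walk with given ends and length is determined by its positions at times $L,2L,\dots$. So the entries of $W_t$ are at most $\nu^{t/L}$ in absolute value, and the series converges for $0\le x\le\theta=\nu^{-4/L}$. The second factor in (7) is symmetric, invertible throughout this interval, and equal to $\mathrm{Id}$ at $x=0$. By continuity, it is positive definite. So is $\sum_t\theta^tW_t$.

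On $I\times I$, the terms with $t\le L$ add up to $\Gamma$. The other terms change each entry by at most $\sum_{t>L}\nu^{-3t/L}\le2L\nu^{-3}$. Their operator norm on $I$ is thus at most $2RL\nu^{-3}\le\eta$. This proves the claim.

On each such $I$, let $z$ be the vector of signs of a centered Gaussian vector with covariance $\Gamma+\eta\,\mathrm{Id}$. These distributions are consistent. A vertex farther than $L$ from the others receives an independent uniform sign, so the range is $L$. On an edge $uv$, the Gaussian correlation multiplied by $g_{uv}$ is $\theta/(1+\eta)$. If $\eta\le1$, this is at least $1-2\eta$, and the error is at most $\arccos(1-2\eta)/\pi\le\sqrt\eta$. If $\eta>1$, that bound is trivial. □

## 5 The Manhattan distance matrix

Our flows come from the Ramanujan graphs of Lubotzky, Phillips, and Sarnak [27]. For each large prime $s\equiv1\pmod4$, their construction gives a connected $102$-regular graph $G$ on $m=s(s^2-1)$ or $m=s(s^2-1)/2$ vertices. Its second largest eigenvalue is at most $2\sqrt{101}$, and its girth is at least $\frac12\log_{102}m$. By the prime number theorem for progressions, every interval $[x/100,x]$ with $x$ large contains such an $m$.

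Given labels $g_{uv}=g_{vu}\in\Omega$ on the edges of $G$, the *lift* of $G$ is the graph on $V\times\Omega$ that joins $(u,s)$ to $(v,sg_{uv})$ for each edge $uv$ and each $s\in\Omega$.

**Lemma 5** *If $q\le m$, the labels can be chosen so that the second smallest Laplacian eigenvalue of the lift is at least $1/2$.*

Statements of this kind are well known for random lifts [4]. Appendix B gives a proof.

Let $n$ be large. Let $q=2^k$ be the least power of two with $q\ge\log^2n$. Choose $G$ so that $n'=qm$ satisfies $n/400\le n'\le n/4$, and fix labels as in Lemma 5. Name $n'$ of the entities by the elements of $U=V\times\Omega$. The remaining entities carry no flow.

For each pair $(\sigma,\tau)$, let $f^{\sigma,\tau}$ put a unit flow between

$$(\sigma(u),\,s\tau_u)\quad\text{and}\quad(\sigma(v),\,sg_{uv}\tau_v)\tag{8}$$

for each edge $uv$ of $G$ and each $s\in\Omega$. This flow graph is isomorphic to the lift and has $51n'$ edges.

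**Lemma 6** *For large $n$, $\mathrm{OPT}(f^{\sigma,\tau})\ge c_1an'$, where $c_1=1/25600$.*

**Proof.** Let $D$ be the matrix of distances between the entities of $U$ in some assignment. A Manhattan metric is a sum of cut metrics, so it is of negative type [13]:

$$v^TDv\le0\qquad\text{whenever }\textstyle\sum_iv_i=0.\tag{9}$$

Let $\Lambda$ be the Laplacian of the flow graph on $U$. By Lemma 5, $\Lambda-\frac12(\mathrm{Id}-\mathbf 1\mathbf 1^T/n')$ is a nonnegative combination of $n'-1$ matrices $vv^T$ with $\sum_iv_i=0$. The corresponding combination of the inequalities (9) reads

$$\sum_{i<j}f^{\sigma,\tau}_{ij}D_{ij}\ge\frac1{2n'}\sum_{\{i,j\}\subseteq U}D_{ij}.\tag{10}$$

At most $(a/1600+1)b$ locations lie within distance $a/3200$ of a given location. Since $b\le\sqrt n$, this number is at most $n/800\le n'/2$ for large $n$. Hence

$$\sum_{\{i,j\}\subseteq U}D_{ij}\ge\frac{a\,n'^2}{12800}.\tag{11}$$

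Combining (10) and (11) proves the lemma. □

We now turn to the main result.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. On every rectangular grid with $n\ge2$ nodes, and for every $r\ge2$, each linear formulation of size at most $n^r$ has gap at least*

$$c\,\max\left\{\frac{\log n}{r^2},\ \sqrt{\frac{\log n}{\log r}}\right\}.$$

*This remains true if the flows are restricted to $0$–$1$ matrices of graphs with maximum degree at most $102$.*

**Proof.** Let the gap $\alpha$ be finite. Since $\alpha\ge1$ and $c$ may be decreased, we can assume that $n$ is large and $r\le n^{1/300}$.

*The assignments.* Take the largest subgrid whose side lengths are powers of two. It has more than $n/4$ nodes. Cut it in half across a longest side, and repeat in each half, for $k$ rounds. This yields $q$ cells, indexed by $\Omega$, each with at least $m$ nodes. Two rounds at least halve the longest side. So, for locations in cells $s$ and $s'$, the distance is at most

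$$\bar d(s,s')=4a\Big(2^{-k/2}+\sum_{j=1}^k2^{-j/2}\,1_{\{s^j\ne s'^j\}}\Big).$$

For $y\in\Omega^V$, let $\pi_y$ place entity $(i,s)$ on the $i$-th node of cell $sy_i$. This map is injective on $U$. Extend it arbitrarily to the other entities.

The two entities in (8) are placed in cells $sz_u$ and $sg_{uv}z_v$, with $z$ given by (2). If we replace each distance by its bound $\bar d$, the cost of $\pi_y$ for $f^{\sigma,\tau}$ therefore becomes $204\,an'\,C(z)$, where

$$C(z)=2^{-k/2}+\frac1{|E(G)|}\sum_{uv\in E(G)}\ \sum_{j=1}^k2^{-j/2}\,1_{\{z_u^jz_v^j\ne g_{uv}^j\}}\ \le4.$$

*The factorization.* Put $\kappa=c_1/204$, and abbreviate $\mathrm{cost}_{f^{\sigma,\tau}}(\pi_y)$ to $\mathrm{cost}$. Then

$$204\,an'\Big(C(z)-\frac\kappa\alpha\Big)=\big(204\,an'C(z)-\mathrm{cost}\big)+\Big(\mathrm{cost}-\frac{c_1an'}\alpha\Big).$$

The first bracket is a sum over pairs of entities in $U$. Each term is a flow, which depends only on $(\sigma,\tau)$, times the excess of $\bar d$ over the true distance, which is nonnegative and depends only on $y$. The second bracket has a factorization with at most $n^r+1$ terms, by Lemmas 1 and 6.

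Consequently, $F=(C-\kappa/\alpha)/4$ has a factorization with at most $3n^r$ terms in the sense of Theorem 2. In particular, $0\le F\le1$.

*The local solution.* Let $R=\lceil100r\rceil$ and $L_0=\lfloor\frac1{100}\log_{102}m\rfloor=\Theta(\log n)$. For large $n$, we have $m\ge\sqrt n$ and $q,R\le m^{1/100}$.

Suppose that each of the $k$ signings $g^j$ has an $R$-local solution with range $L\le L_0$ and error $\varepsilon$. On every set of at most $R$ vertices, take the product of the $k$ distributions. This defines an $R$-local solution $\tilde E$ on $\Omega^V$.

Join two vertices in the dependency graph if their distance in $G$ is at most $L$. The degrees are at most $102^L\le m^{1/100}$. If a vertex of the support of $\chi$ has no neighbor in that support, one of the $k$ factors of $\tilde E\chi$ vanishes. So Theorem 2 applies, and it gives

$$\tilde EF\ge-3n^rm^{-R/25}\ge-3n^{-r}.$$

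On the other hand, $\tilde EC\le1/\log n+3\varepsilon$. We conclude that, for large $n$,

$$\frac\kappa\alpha\le3\varepsilon+\frac2{\log n}.\tag{12}$$

If $R\le L_0$, Lemma 3 with $L=\lfloor L_0/R\rfloor$ gives $\varepsilon\le2R^2/L_0$. Then (12) yields $\alpha=\Omega(\log n/r^2)$. If $R>L_0$, this bound already follows from $\alpha\ge1$.

If $r\ge(\log n)^{1/4}$, Lemma 4 with $L=L_0$ gives $\varepsilon=O(\sqrt{\log r/\log n})$, and (12) yields the second bound. For smaller $r$, the second bound follows from the first. □

**Corollary 1** *For each fixed $r\ge4$ and all large $n$, the least gap of a linear formulation of size at most $n^r$ is $\Theta(\log n)$ on every rectangular grid with $n$ nodes. For each fixed $\alpha$ and all large $n$, a formulation with gap at most $\alpha$ has size at least $2^{n^{c^2/\alpha^2}}$.*

**Proof.** The first statement combines Theorems 1 and 3. For the second, let $N$ be the size and apply Theorem 3 with $r=\max\{2,\log_nN\}$. It gives $r\ge n^{c^2/\alpha^2}$, which exceeds $2$ for large $n$. □

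The same argument applies to two cut problems. Minimum bisection asks for a set $S$ of $n/2$ vertices with the least outgoing weight $f(S,\bar S)$. Uniform sparsest cut minimizes $f(S,\bar S)/(|S||\bar S|)$ over nonempty proper subsets. Formulations and gaps are defined as in Section 2, with the sets $S$ in place of the assignments.

**Theorem 4** *For infinitely many $n$ and every $r\ge2$, each linear formulation of size at most $n^r$ for minimum bisection or for uniform sparsest cut has gap at least (1), for some absolute constant $c>0$.*

**Proof.** Use the flows (8) with $k=1$ and $n=2m$. Lemma 5 gives $f(S,\bar S)\ge|S||\bar S|/(4m)$ for all $S$. So the two optima are at least $m/4$ and $1/(4m)$, respectively.

The set $S_y=\{(i,s):sy_i=1\}$ is a bisection. Its outgoing weight is $102\,m\,C_0(z)$, where $C_0(z)$ is the fraction of edges of $G$ with $z_uz_v\ne g_{uv}$. For either problem, Lemma 1 shows that $C_0-1/(408\alpha)$ has a factorization with at most $n^r+1$ terms. Theorem 2 then gives (12) with $\kappa=1/408$, and we conclude as before. □

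The relaxation of Leighton and Rao [26] for uniform sparsest cut has size $O(n^3)$ and gap $O(\log n)$. Its gap is thus also of optimal order among polynomial-size linear formulations.

## 6 Eigenvector cuts

The eigenvector cuts of [22] are inequalities of the form

$$v^T\big((n-1)\mathbf 1\mathbf 1^T-D\big)v\ge0.\tag{13}$$

When the entries of $v$ sum to zero, (13) is the inequality (9). The family is infinite, and its members are selected after the flows are known. Theorem 3 therefore does not limit it. The next result shows that this selection cannot be replaced by a polynomial pool chosen in advance.

**Corollary 2**

*(i) For each flow $f^{\sigma,\tau}$ of Section 5, one rank inequality and fewer than $n$ cuts (13) give a bound within an absolute constant factor of the optimum. A single formulation that achieves a fixed factor on all these flows has size $2^{n^{\Omega(1)}}$.*

*(ii) On a path, $(SP)$ with all the cuts (13) has gap $O(\sqrt{\log n}\log\log n)$. With any polynomial number of valid inequalities chosen independently of the flows, even in additional variables, its gap remains $\Omega(\log n)$.*

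**Proof.** The proof of Lemma 6 uses only $n'-1$ cuts (9) and the inequality (11), which is implied by the rank inequality of [22] for the set $U$. It gives the bound $c_1an'$, while every assignment costs at most $102\,an'$. For large $n$ and $r\le n^{1/300}$, the proof of Theorem 3 uses only the flows $f^{\sigma,\tau}$. This proves (i).

The cuts (13) imply that $D$ is of negative type. For metrics of negative type satisfying the star inequalities of the path, the upper bound in (ii) is the theorem of [10] [17]. The lower bound is Theorem 3. □

## 7 Conclusion

We have determined the order of the best worst-case gap of a polynomial-size linear formulation of the grid QAP with flow-independent constraints. It is $\log n$, and distance variables with triangular and star inequalities attain it. No fixed level of RLT, with or without a polynomial pool of cuts, changes this order. On paths, the eigenvector cuts do change it. These statements are asymptotic, and their constants do not predict the behavior of the bounds on instances of benchmark size.

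The dependence on $r$ in (1) remains to be settled. If Lemma 4 could be proved without the square root, Theorem 2 would give a gap of $\Omega(\log n/\log\log n)$ for all formulations of quasi-polynomial size.

## A Proof of Theorem 1

**Proof.** Put $h(s)=\sqrt s+s/b$. A ball of integer radius $t\ge1$ contains at most $\min\{9t^2,3tb\}$ locations. So, among any $s$ locations other than a given one, at least half are at distance $\Omega(h(s))$ from it. Thus $\Sigma(s)=\Omega(s\,h(s))$.

We next order the locations so that ranks differing by $s$ are at distance $O(h(s))$. Let $b'$ be the least power of two with $b'\ge\max\{b,4\}$, and let $a'$ be the least multiple of $b'$ with $a'\ge a$. Then $a'\le3a$ and $b'\le4b$.

Traverse the $a'\times b'$ grid by concatenating Hilbert curves through its $b'\times b'$ squares. For each power of two $t\le b'$, the aligned $t\times t$ blocks are visited one at a time, and successive blocks are adjacent. Hence $s$ consecutive nodes have diameter at most $2t(s/t^2+2)$. Choosing $t$ within a factor two of $\min\{\sqrt s,b'\}$ makes this $O(h(s))$.

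Number coordinates from zero, and map the original grid into the larger one by $(x,y)\mapsto(\lfloor xa'/a\rfloor,\lfloor yb'/b\rfloor)$. This map does not decrease distances, and its image meets every aligned $4\times4$ block. In the induced order, locations whose ranks differ by $s$ have their images in at most $s+1$ successive such blocks. This is the required order.

Now let $D$ be feasible for $(SP)$. By [15], there is a random ultrametric $T\ge D$ with $\mathbb E\,T_{ij}=O(\log n)D_{ij}$ for all $i,j$. Order the entities so that every ball of $T$ is an interval, and assign them to the locations in order.

If the ranks of $i$ and $j$ differ by $s$, then at least $s$ other entities lie within $D$-distance $T_{ij}$ of $i$. The star inequality gives $sT_{ij}\ge\Sigma(s)$, so $h(s)=O(T_{ij})$. The distance between the locations of $i$ and $j$ is therefore $O(T_{ij})$. The expected cost is $O(\log n)\sum_{i<j}f_{ij}D_{ij}$. □

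## B Proof of Lemma 5

**Proof.** Choose the labels independently and uniformly. For a nontrivial character $\psi$ of $\Omega$, the signs $\epsilon_{uv}=\psi(g_{uv})$ are independent and uniform. We show that, with positive probability,

$$\sum_{uv\in E(G)}|x_u-\epsilon_{uv}x_v|\ge12\sum_u|x_u|\tag{14}$$

for all such $\psi$ and all $x\in\{-1,0,1\}^V$.

Let $x$ have $s$ nonzero entries. If $s\le m/2$, the spectral gap of $G$ implies that at least $(102-2\sqrt{101})s/2\ge12s$ edges leave the support [12]. Then (14) holds for all signs.

If $s>m/2$, the number $t$ of edges meeting the support satisfies $t\ge51s\ge25m$. Each of them contributes at least $1$ with probability at least $1/2$, independently. By Hoeffding's inequality, fewer than $t/4$ of them do so with probability at most $e^{-t/8}\le e^{-3m}$. Since $t/4\ge12s$ and $q3^me^{-3m}<1$, suitable labels exist.

We pass to real vectors by the thresholding argument of [33]. For $x\in\mathbb R^V$, apply (14) to the vectors $(\operatorname{sgn}(x_u)1_{\{x_u^2>t\}})_u$ and integrate over $t>0$. This gives

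$$12\sum_ux_u^2\le\sum_{uv}\big|x_u|x_u|-\epsilon_{uv}x_v|x_v|\big|\le\sum_{uv}|x_u-\epsilon_{uv}x_v|\,(|x_u|+|x_v|).$$

Since $\sum_{uv}(|x_u|+|x_v|)^2\le204\sum_ux_u^2$, the Cauchy–Schwarz inequality yields

$$\sum_{uv}(x_u-\epsilon_{uv}x_v)^2\ge\frac{144}{204}\sum_ux_u^2\ge\frac12\sum_ux_u^2.$$

The functions on $V\times\Omega$ split into the orthogonal subspaces $\{(u,s)\mapsto x_u\psi(s)\}$, one for each character $\psi$. Each subspace is invariant under the Laplacian of the lift. For nontrivial $\psi$, we have just shown that its eigenvalues are at least $1/2$. For $\psi=1$, they are those of the Laplacian of $G$, of which the second smallest exceeds $81$. □
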